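# The cost of rank-L detection in the decomposition of a third-order tensor in rank-(L,L,1) terms

Claude

*Autonomous unpublished manuscript*

## Abstract

Nion and De Lathauwer reduced the decomposition of a complex $I\times J\times K$ tensor in $R\le K$ rank-(L,L,1) terms to a linear system followed by a Simultaneous Diagonalization (SD). Their system is built from minors and has $\binom{R+L}{L+1}$ unknowns. We ask how small it can be made if the minors are replaced by an arbitrary *rank-L detector*, that is, a matrix of forms of equal degree that has a kernel at every matrix of rank at most $L$. First, we prove that a family of linear detectors computes the decomposition for generic factors whenever $R\le\min(K,(I-L)(J-L))$. Second, we prove a lower bound on the number of unknowns for every detector whose system has no spurious solutions. The two bounds match if $I\ge J\ge 2L$ and $I\le R\le(1-\varepsilon)(I-L)(J-L)$. In that range, the logarithm of the least number of unknowns is of order
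$$\log R+\gamma L\log\Big(1+\frac{R}{\gamma I}\Big),\qquad \gamma=1+\frac{RL}{IJ},$$
with constants that depend only on $\varepsilon$. For instance, if $I=J=R=n\ge\max(2L,8)$, then $n\,2^{O(L)}$ unknowns suffice and $2^{\Omega(L)}$ are needed. The lower bound concerns this class of methods, not all algorithms.

**Key words.** Third-Order Tensor, Block Component Decomposition, Simultaneous Matrix Diagonalization, Linearization, MinRank, Lower Bound.

**AMS subject classifications.** 15A69, 14M12, 13P15, 68Q17

## 1 Introduction

A signal that is too rich to be modelled by a rank-1 tensor can often be modelled by the outer product of a low-rank matrix and a vector. Separating $R$ such signals amounts to computing the Block-Component-Decomposition in rank-(L,L,1) terms, or BCD-(L,L,1) [9]. When the third dimension of the tensor is at least $R$, the task is to find the matrices of rank $L$ in a known $R$-dimensional space of matrices.

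Nion and De Lathauwer [20] showed how to do this by linear algebra, extending the method of [8] for $L=1$. They write down the $(L+1)\times(L+1)$ minors of an unknown element of the space, regard each monomial as a new unknown, and recover the terms from the solutions by SD. The weak point is the size of the linear system. For a $100\times100\times100$ tensor with $R=100$ and $L=4$, it has more than $9\cdot10^7$ unknowns.

Minors are only one way to express that a matrix has low rank. One can introduce auxiliary variables, such as kernel vectors or Plücker coordinates, and multiply the equations by any polynomials before linearizing. This raises the question of how much of the cost comes from the choice of minors, and how much is common to all choices.

This paper makes two contributions.

i) For integers $1\le g\le I-L$ and $1\le c\le J-L$, we show that a system with at most $R\binom{L+c}{L}^g$ unknowns computes the generic BCD-(L,L,1) if $R\le K$ and $R\le gc\lfloor I/(L+g)\rfloor$ (Theorem 5.2). In the example above, $12\,600$ unknowns suffice. The equations come from the support minors model used in cryptanalysis [2, 3]. What we add is a proof of generic success.

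ii) Our main contribution is a lower bound that holds for all detectors, including those chosen for a particular input (Theorem 6.4). If $I\ge J\ge2L$ and $I\le R\le(1-\varepsilon)(I-L)(J-L)$, it shows that the systems in i) are optimal up to a factor in the exponent that depends only on $\varepsilon$. For $R<I$, an additional factor $\log(L+1)$ remains between the two exponents (Theorem 7.1).

Section 2 lists the classical results that we use. Section 3 recalls the BCD-(L,L,1) and earlier work. Section 4 defines rank-L detectors. Section 5 derives the SD technique and its generic guarantee. Section 6 proves the lower bound, Section 7 compares the two bounds, and Section 8 concludes.

**Notation.** We work over $\mathbb C$. Matrices and vectors are written in bold face, and $\circ$ is the outer product. Logarithms are natural. A property is *generic* if it holds outside a proper algebraic subset. We write $S$ for the ring of polynomials on $\mathbb C^{I\times J}$, and $\mathcal D_L$ for the variety of matrices of rank at most $L$, where $1\le L<\min(I,J)$. For a subspace $U$, the space of linear forms vanishing on $U$ is $U^\perp$. For a graded space $M$, we put $M_{\le t}=\bigoplus_{j\le t}M_j$ and $\mathrm{HS}_M(x)=\sum_j x^j\dim M_j$. For a partition $\lambda$, we write $\ell(\lambda)$ for its number of rows, $\lambda'$ for its transpose and $\mathbb S_\lambda$ for the Schur functor.

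## 2 Multilinear algebra prerequisites

Let $A$ and $B$ be finite-dimensional vector spaces.

**Property 2.1. (Cauchy formulas [7], [22, Ch. 2])** *We have $\bigwedge^i(A\otimes B)=\bigoplus_{|\mu|=i}\mathbb S_{\mu'}A\otimes\mathbb S_\mu B$. The quotient of $\mathrm{Sym}(A\otimes B)$ by the minors of order $h+1$ is $\bigoplus_{\ell(\lambda)\le h}\mathbb S_\lambda A\otimes\mathbb S_\lambda B$. Every irreducible summand of $\mathbb S_\lambda A\otimes\mathbb S_\mu A$ has at most $\ell(\lambda)+\ell(\mu)$ rows.*

**Property 2.2. (Fundamental theorems [15])** *The variety $\mathcal D_L$ is irreducible of codimension $(I-L)(J-L)$, and its ideal is generated by the minors of order $L+1$. A polynomial in $\mathbf Y\in\mathbb C^{I\times L}$ and $\mathbf Z\in\mathbb C^{J\times L}$ that is invariant under $(\mathbf Y,\mathbf Z)\mapsto(\mathbf{YG},\mathbf{ZG}^{-T})$, $\mathbf G\in GL_L$, is a polynomial in $\mathbf{YZ}^T$.*

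Let $\mathrm{Gr}$ be the Grassmannian of $L$-dimensional subspaces of $B$, with tautological sequence $0\to\mathcal W\to B\to\mathcal Q\to0$.

**Property 2.3. (Bott's theorem [22, Sec. 4.1])** *Consider the bundle $\mathbb S_\lambda\mathcal W^*\otimes\mathbb S_\mu\mathcal Q^*$, and let $\alpha=(\lambda,\mu)$ be the concatenated weight, of length $\dim B$. If $\alpha$ is non-increasing, the only cohomology is $H^0=\mathbb S_\alpha B^*$. If two of the numbers $\alpha_i-i$ coincide, all cohomology vanishes.*

**Property 2.4. (Kempf–Weyman resolution [22, Thm. 5.1.2])** *Let $\mathcal V$ be a line bundle on $\mathrm{Gr}$ such that none of the bundles $\bigwedge^i(A^*\otimes\mathcal Q^*)\otimes\mathcal V$ has higher cohomology. Then*
$$M=\bigoplus_{j\ge0} H^0\big(\mathrm{Gr},\,\mathrm{Sym}^j(A^*\otimes\mathcal W^*)\otimes\mathcal V\big)$$
*has a minimal free resolution over $\mathrm{Sym}(A^*\otimes B^*)$ whose $i$th term is generated in degree $i$ by $H^0(\bigwedge^i(A^*\otimes\mathcal Q^*)\otimes\mathcal V)$.*

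**Property 2.5. (Bertini and general position [1, Ch. III])** *Consider an irreducible projective variety of positive dimension, codimension $a\ge1$ and degree $D$, not contained in a hyperplane. A generic linear space of projective dimension $a$ meets it transversally in $D\ge a+1$ points, any $a+1$ of which are linearly independent. These points avoid any given proper closed subset of the variety.*

## 3 Decomposition in rank-(L,L,1) terms

### 3.1 Algebraic model

A BCD-(L,L,1) of $\mathcal T\in\mathbb C^{I\times J\times K}$ is an expression
$$\mathcal T=\sum_{r=1}^R\mathbf X_r\circ\mathbf c_r,\qquad \mathbf X_r=\mathbf A_r\mathbf B_r^T, \tag{1}$$
where $\mathbf A_r\in\mathbb C^{I\times L}$ and $\mathbf B_r\in\mathbb C^{J\times L}$ have rank $L$. As in [20], we assume that the $\mathbf X_r$ are linearly independent, and likewise the $\mathbf c_r$. This holds generically if $R\le\min(IJ,K)$.

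The $K$ slices of $\mathcal T$ then span $U=\mathrm{span}(\mathbf X_1,\dots,\mathbf X_R)$. Hence a basis $\mathbf E_1,\dots,\mathbf E_R$ of $U$ can be computed, and
$$\mathbf X_r=\sum_{s=1}^R w_{sr}\mathbf E_s \tag{2}$$
for a nonsingular matrix $\mathbf W$. The problem is to find the columns of $\mathbf W$, up to order and scale.

### 3.2 Uniqueness

The decomposition is *essentially unique* if its $R$ summands are determined up to order. This is the case if every matrix of rank at most $L$ in $U$ is a multiple of some $\mathbf X_r$. Domanov and De Lathauwer [11, Thm. 2.16] proved generic uniqueness for
$$R\le\min\big(K,(I-L)(J-L)\big). \tag{3}$$

### 3.3 Algorithms

The method of [20], see also [21], requires a certain set $\Omega_L$ of polarized minors to be linearly independent. Theorem 9.5 of [20] rests on the claim that this holds generically if $\binom I{L+1}\binom J{L+1}\ge\binom{R+L}{L+1}-R$. The proof follows a lemma of [8] that was refuted in [17, App. A]. Lemma 8.1 of [20] also fails: take $N=3$, $R=2$, and let the $\mathbf v_m$ be a basis of the 18-dimensional space of tensors that are symmetric in their first two indices. In [11], the bound is listed as holding upon verification. We do not use it.

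Johnston, Lovitz and Vijayaraghavan [17, Cor. 4] proved that the method of minors succeeds generically up to a bound on $R$ that is asymptotic to $IJ/((L+1)!)^2$ for fixed $L$. The running time is $(IJ)^{O(L)}$. The case $L=1$ was improved in [6], and higher degrees were analysed in [10] for spaces that contain no low-rank matrix. The algorithms of [11] are of a different kind. Their generic guarantees require $\max(I,J)>(R-1)L$.

Finding a low-rank matrix in a subspace is known in cryptography as MinRank. The usual formulations use kernel vectors [18], minors [14] or support minors [2]. The complexity estimates in [2] are heuristic. The main theorem of [5] and the genericity result of [3] assume $R\ge I(J-L)$, which is outside (3). For smaller $R$, the analysis in [3] relies on a variant of Fröberg's conjecture. These works study particular formulations, whereas Section 6 bounds all formulations of the type defined next.

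## 4 Mappings for rank-L detection

**Definition 4.1. (Rank-L detector)** *A rank-L detector of degree $d\ge1$ is a matrix $\mathbf F(\mathbf X)$ with $q\ge1$ columns, whose entries are forms of degree $d$ in $\mathbf X\in\mathbb C^{I\times J}$, such that $\ker\mathbf F(\mathbf X)\ne0$ for all $\mathbf X\in\mathcal D_L$.*

The number of rows is arbitrary. Let $\Phi$ be the symmetric $d$-linear mapping with $\Phi(\mathbf X,\dots,\mathbf X)=\mathbf F(\mathbf X)$. Let $\mathbf X_1,\dots,\mathbf X_R$ be any linearly independent matrices, with $\mathbf E_s$ and $\mathbf W$ as in (2). Linearizing the equation $\mathbf F(\sum_s t_s\mathbf E_s)\mathbf k=\mathbf 0$ gives
$$\sum_{r_1,\dots,r_d=1}^R\Phi(\mathbf E_{r_1},\dots,\mathbf E_{r_d})\,\mathbf m_{r_1\dots r_d}=\mathbf 0, \tag{4}$$
where the unknowns $\mathbf m_{r_1\dots r_d}\in\mathbb C^q$ are symmetric in their indices. The *size* of the detector is the number of scalar unknowns,
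$$\nu=q\binom{R+d-1}{d}\ge R .$$
For each $r$ and each $\mathbf k\in\ker\mathbf F(\mathbf X_r)$, the system has the solution
$$\mathbf m_{r_1\dots r_d}=w_{r_1r}\cdots w_{r_dr}\,\mathbf k. \tag{5}$$

**Definition 4.2. (Exactness)** *The detector is exact for $\mathbf X_1,\dots,\mathbf X_R$ if the solutions (5) span all solutions of (4). If $d=1$, we also require that $\ker\mathbf F(\mathbf X_r)\cap\ker\mathbf F(\mathbf X_s)=0$ for $r\ne s$.*

Exactness does not depend on the basis $\mathbf E_s$. If the last condition failed, a linear detector would have a kernel at every combination of $\mathbf X_r$ and $\mathbf X_s$.

The method of [20] is the case $q=1$, $d=L+1$, where $\mathbf F$ lists the minors. Exactness is then the independence of $\Omega_L$. Multiplying the minors by monomials gives the higher degrees of [10, 14]. For a formulation with auxiliary variables, as in [2, 18], the columns of $\mathbf F$ are indexed by monomials in those variables.

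## 5 Simultaneous Diagonalization technique with a linear detector

### 5.1 Derivation of the technique

Fix $1\le g\le I-L$ and $1\le c\le J-L$. Let $B=\mathbb C^{L+c}$, and let $\mathbf x_i\in B$ consist of the first $L+c$ entries of the $i$th row of $\mathbf X$. For an $L$-dimensional subspace $W\subset B$, let $\omega_W\in\bigwedge^LB$ be its Plücker vector. Put
$$Q=\mathrm{span}\{\omega_W^{\otimes g}\}\cong\mathbb S_{(g^L)}B,\qquad q=\dim Q\le\binom{L+c}{L}^g .$$
Define $\mathbf F_{g,c}(\mathbf X)$ as the restriction to $Q$ of the mapping
$$\omega_1\otimes\dots\otimes\omega_g\ \longmapsto\ \big((\mathbf x_i\wedge\omega_1)\otimes\omega_2\otimes\dots\otimes\omega_g\big)_{i=1,\dots,I}. \tag{6}$$
These are the support minors equations [2] on $L+c$ columns, taken in degree $g$ in the Plücker coordinates as in [3].

If all $\mathbf x_i$ lie in $W$, then $\omega_W^{\otimes g}$ is in the kernel. So $\mathbf F_{g,c}$ is a rank-L detector of degree 1 and size $Rq$. If the $\mathbf x_i$ span $W$, the kernel is exactly $\mathbb C\,\omega_W^{\otimes g}$. Indeed, $W\wedge\omega=0$ forces $\omega\in\mathbb C\,\omega_W$, and the tensors in $Q$ are symmetric.

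Suppose that $\mathbf F_{g,c}$ is exact and that $\ker\mathbf F_{g,c}(\mathbf X_r)=\mathbb C\,\mathbf k_r$. Write a solution of (4) as a $q\times R$ matrix $[\mathbf m_1,\dots,\mathbf m_R]$. Any basis of the solutions has the form $\mathbf M_i=\sum_r\theta_{ir}\mathbf k_r\mathbf w_r^T$, $i=1,\dots,R$, with $\boldsymbol\Theta$ nonsingular. Thus, for all $\mathbf u\in\mathbb C^q$,
$$\mathbf G(\mathbf u)\stackrel{def}{=}[\mathbf M_1^T\mathbf u,\dots,\mathbf M_R^T\mathbf u]=\mathbf W\cdot\mathrm{diag}(\mathbf k_1^T\mathbf u,\dots,\mathbf k_R^T\mathbf u)\cdot\boldsymbol\Theta^T. \tag{7}$$
This is an SD problem, which we solve as in [19]. No two $\mathbf k_r$ are proportional. Hence, for generic $\mathbf u$ and $\mathbf u'$, the matrix $\mathbf G(\mathbf u)\mathbf G(\mathbf u')^{-1}$ has distinct eigenvalues, and its eigenvectors are the columns of $\mathbf W$.

---

**Algorithm 1** SD-based algorithm with the detector $\mathbf F_{g,c}$

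- Compute a basis $\mathbf E_1,\dots,\mathbf E_R$ of the span of the slices of $\mathcal T$.
- Compute a basis $\mathbf M_1,\dots,\mathbf M_R$ of the solutions of $\sum_s\mathbf F_{g,c}(\mathbf E_s)\mathbf m_s=\mathbf 0$.
- Draw Gaussian vectors $\mathbf u,\mathbf u'$. Let $\mathbf W$ hold the eigenvectors of $\mathbf G(\mathbf u)\mathbf G(\mathbf u')^{-1}$.
- Form the $\mathbf X_r$ by (2), factorize them, and solve (1) for the $\mathbf c_r$.

---

### 5.2 Preliminary Lemma

We first treat the smallest format in which $\mathbf F_{g,c}$ is defined. The module in the proof is the rank-one Ulrich module of Bruns, Römer and Wiebe [4]. The use of such modules in elimination is due to Eisenbud and Schreyer [13].

**Lemma 5.1** *Let $I=L+g$ and $J=L+c$. There are rank-L matrices $\mathbf X_1,\dots,\mathbf X_{gc}$ such that the column spaces of the $\mathbf F_{g,c}(\mathbf X_r)$ form a direct sum.*

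**Proof of Lemma 5.1** Identify $\mathbb C^{I\times J}$ with $A\otimes B$, where $A=\mathbb C^{L+g}$. Let $\mathcal V=(\det\mathcal W^*)^{\otimes g}$, and let $M$ be the module in Property 2.4.

*(i) The resolution of $M$.* By Property 2.1, $\bigwedge^i(A^*\otimes\mathcal Q^*)\otimes\mathcal V$ is a sum of bundles $\mathbb S_{(g^L)}\mathcal W^*\otimes\mathbb S_\mu\mathcal Q^*$ with $|\mu|=i$, $\ell(\mu)\le c$ and $\mu_1\le L+g$. We apply Property 2.3. If $\mu_1\le g$, only $H^0$ is nonzero. If $g<\mu_1\le L+g$, then $\mu_1-(L+1)$ is one of $g-1,\dots,g-L$, and all cohomology vanishes. Hence $M$ has a linear resolution of length $gc$.

The module $M$ consists of the sections of $\mathcal V$ on the variety of pairs $(\mathbf X,W)$ with $\mathbf X\in A\otimes W$. This variety maps onto $\mathcal D_L$, isomorphically over the matrices of rank $L$. So $M$ is supported on $\mathcal D_L$ and is a line bundle on its rank-$L$ part. Since $\mathcal D_L$ has codimension $gc$, the module $M$ is Cohen–Macaulay.

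*(ii) The link with the detector.* We have $M_0=Q^*$, and $M$ is generated in degree 0. Therefore $M_1^*$ is the subspace of $A\otimes B\otimes Q$ spanned by the evaluations $\mathbf X\otimes\omega_W^{\otimes g}$, $\mathbf X\in A\otimes W$. By Pieri's rule, $B\otimes Q$ has just two irreducible summands. The mapping that (6) defines on $B\otimes Q$ is equivariant and nonzero, and it vanishes on the nonzero submodule spanned by the $\mathbf x\otimes\omega_W^{\otimes g}$, $\mathbf x\in W$. That submodule is therefore its kernel. Consequently,
$$M_1^*=\ker\big(\mathbf X\otimes\mathbf v\mapsto\mathbf F_{g,c}(\mathbf X)\mathbf v\big).$$

*(iii) A generic section.* Let $\tilde U\subset A\otimes B$ be a generic subspace of dimension $gc+1$. By Property 2.5, it meets $\mathcal D_L$ in $D$ lines spanned by rank-$L$ matrices $\mathbf X_1,\dots,\mathbf X_D$, any $gc+1$ of which are independent. Let $\mathbf k_p$ span $\ker\mathbf F_{g,c}(\mathbf X_p)$.

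The module $\tilde M=M/\tilde U^\perp M$ is Cohen–Macaulay of dimension 1, so a generic linear form $l$ is a nonzerodivisor on it. The module $\tilde M/l\tilde M$ has finite length and a linear resolution, so it is concentrated in degree 0. Thus $\dim\tilde M_j=q$ for all $j\ge0$.

By transversality, evaluation at the $\mathbf X_p$ is an isomorphism $\tilde M_j\to\mathbb C^D$ for large $j$. Multiplication by $l^j$ is an isomorphism $\tilde M_0\to\tilde M_j$, so the same holds for $j=0$. Hence $D=q$, and the $\mathbf k_p$ are a basis of $Q$. The $q$-dimensional space $\tilde M_1^*=M_1^*\cap(\tilde U\otimes Q)$ therefore has the basis $\mathbf X_p\otimes\mathbf k_p$.

Now suppose that $\sum_{r\le gc}\mathbf F_{g,c}(\mathbf X_r)\mathbf v_r=\mathbf 0$. Then $\sum_{r\le gc}\mathbf X_r\otimes\mathbf v_r=\sum_p\alpha_p\mathbf X_p\otimes\mathbf k_p$ for some scalars $\alpha_p$. Comparing the coefficients of $\mathbf k_p$ shows that $\alpha_p\mathbf X_p\in\mathrm{span}(\mathbf X_1,\dots,\mathbf X_{gc})$. So $\alpha_p=0$ for $p>gc$, and $\mathbf v_r=\alpha_r\mathbf k_r$. Each term $\mathbf F_{g,c}(\mathbf X_r)\mathbf v_r$ is therefore zero. ■

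### 5.3 Generic guarantee

**Theorem 5.2** *Let $1\le g\le I-L$, $1\le c\le J-L$ and*
$$R\le gc\Big\lfloor\frac{I}{L+g}\Big\rfloor. \tag{8}$$
*Then $\mathbf F_{g,c}$ is exact for generic rank-L matrices $\mathbf X_1,\dots,\mathbf X_R$, and its size is at most $R\binom{L+c}{L}^g$.*

*If also $R\le K$, then for generic factors the decomposition (1) is essentially unique, and Algorithm 1 computes it with probability one. The algorithm uses one $R\times R$ eigenvalue decomposition and a number of exact arithmetic operations that is polynomial in $I$, $J$, $K$ and $\binom{L+c}{L}^g$.*

**Proof of Theorem 5.2** The matrix $[\mathbf F_{g,c}(\mathbf X_1),\dots,\mathbf F_{g,c}(\mathbf X_R)]$ has rank at most $R(q-1)$ for all $\mathbf A_r$, $\mathbf B_r$. We exhibit one case of equality.

Choose $\lfloor I/(L+g)\rfloor$ disjoint groups of $L+g$ rows, and assign at most $gc$ of the $R$ terms to each group. Place the matrices of Lemma 5.1 in the rows of the group and the first $L+c$ columns, with zeros elsewhere. By (6), terms in different groups have their column spaces in disjoint sets of coordinates. So all $R$ column spaces form a direct sum, and the rank is $R(q-1)$.

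Equality therefore holds generically. It implies that the kernels are lines and that the solutions (5) span all solutions. Since $c\ge1$, the truncated matrices generically have distinct $L$-dimensional row spaces, so these lines are distinct. This proves exactness.

If $\sum_r\alpha_r\mathbf X_r$ has rank at most $L$, choose $\mathbf k\ne\mathbf 0$ in the kernel of the detector at this matrix. Exactness gives $\alpha_r\mathbf k\in\mathbb C\,\mathbf k_r$ for all $r$, so at most one $\alpha_r$ is nonzero. This proves uniqueness.

Correctness of the algorithm was shown in Section 5.1. A basis of $Q$ is obtained from the tensors $\omega_W^{\otimes g}$ for random $W$. Apart from the eigenvalue decomposition, all steps are Gaussian eliminations and products of matrices of the stated polynomial size. ■

The choice $g=I-L$, $c=J-L$ covers the whole range (3). At the other extreme, suppose that $R\le(J-L)\lfloor I/(L+1)\rfloor$. Then we can take $g=1$ and $c\le\lceil 2R(L+1)/I\rceil$. In this case the size is $R\,2^{O(L)}$ if $R=O(I)$, and it is polynomial in both $R$ and $L$ if $RL=O(I)$.

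## 6 A lower bound for all detectors

In this section, $I\ge J>L$ and $R\ge2$. We fix a rank-L detector $\mathbf F$ of size $\nu$ that is exact for some linearly independent matrices $\mathbf X_1,\dots,\mathbf X_R$. These need not be generic or have low rank. Put
$$U_0=\Big\{\sum_r t_r\mathbf X_r\ :\ \sum_r t_r=0\Big\},\qquad \rho=\dim U_0=R-1 .$$
Let $\mathbf Y$ and $\mathbf Z$ be $I\times L$ and $J\times L$ matrices of variables of degree 1. The ring $P=\mathbb C[\mathbf Y,\mathbf Z]$ is an $S$-module through $f\mapsto f(\mathbf{YZ}^T)$. Define
$$\mathcal A=P/U_0^\perp P,\qquad V_s=\{f(\mathbf{YZ}^T):f\in S_s\}\subset\mathcal A_{2s}.$$
The relations of $\mathcal A$ say that $\mathbf{YZ}^T\in U_0$.

The argument runs as follows. Exactness lets us write every polynomial on $\mathcal D_L$ as a combination, with $\nu$ fixed rational coefficients, of polynomials that are constant along $U_0$. We evaluate this identity at a perturbed matrix $(\mathbf A_0+\mathbf Y)(\mathbf B_0+\mathbf Z)^T$ whose quadratic term lies in $U_0$. A polynomial of degree $s$ that is constant along $U_0$ then has degree at most $s$ in $(\mathbf Y,\mathbf Z)$, whereas an arbitrary one can have degree $2s$. The $\nu$ coefficients must account for the difference.

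Comparing dimensions after multiplication by all low-degree polynomials is borrowed from the method of shifted partial derivatives [16]. Expansion around a generic low-rank point is used, for another purpose, in [12].

### 6.1 Preliminary Lemmas

Let $N$ be the quotient of $S^q$ by the submodule generated by the rows of $\mathbf F$.

**Lemma 6.1** *We have $\dim N/U_0^\perp N\le\nu$.*

**Proof of Lemma 6.1** We show that $N/U_0^\perp N$ vanishes in degree $d+1$. Use the basis $\mathbf E_r=\mathbf X_r$. A linear functional on this graded piece is a symmetric array $\mathbf m_{r_0r_1\dots r_d}\in\mathbb C^q$ that solves (4) for each fixed $r_0$ and satisfies
$$\sum_{r_0}\mathbf m_{r_0r_1\dots r_d}=\mathbf 0. \tag{9}$$
By exactness, $\mathbf m_{r_0r_1\dots r_d}$ is zero unless $r_1=\dots=r_d$, and then it lies in $\ker\mathbf F(\mathbf X_{r_1})$.

Suppose that two of the $d+1$ indices differ. If $d\ge2$, move a third index to the first position, which shows that the entry is zero. If $d=1$, the entry lies in $\ker\mathbf F(\mathbf X_{r_0})\cap\ker\mathbf F(\mathbf X_{r_1})=0$. So the array is diagonal, and (9) makes it zero.

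The module is generated in degree 0, so it vanishes in all degrees above $d$. Its dimension is at most $q\binom{\rho+d}{d}=\nu$. ■

**Lemma 6.2** *For all $s,t\ge0$, we have $\dim(V_s\,\mathcal A_{\le t})\le\nu\dim\mathcal A_{\le s+t}$.*

**Proof of Lemma 6.2** Let $\bar S\subset S$ be the subring generated by $U_0^\perp$. By Lemma 6.1 and the graded Nakayama lemma, $N$ is generated over $\bar S$ by at most $\nu$ homogeneous elements $n_i$, of nonnegative degrees.

The coordinate ring $\mathbb C[\mathcal D_L]$ is a domain, and $\mathbf F$ has rank less than $q$ over its field of fractions. So there is a nonzero $\mathbf v\in\mathbb C[\mathcal D_L]^q$ with $\mathbf{Fv}=\mathbf 0$, say with $v_1\ne0$. Pairing with $\mathbf v$ is an $S$-linear mapping $N\to\mathbb C[\mathcal D_L]$. Let $\psi_i$ be the image of $n_i$. For $f\in S_j$, express $(f,0,\dots,0)$ in terms of the $n_i$ and apply this mapping. We obtain
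$$v_1f=\sum_i\psi_if_i\quad\text{on }\mathcal D_L,\qquad f_i\in\bar S_{\le j}. \tag{10}$$

Choose $\mathbf A_0\in\mathbb C^{I\times L}$ and $\mathbf B_0\in\mathbb C^{J\times L}$ with $v_1(\mathbf A_0\mathbf B_0^T)\ne0$. The substitution
$$\mathbf X\mapsto(\mathbf A_0+\mathbf Y)(\mathbf B_0+\mathbf Z)^T=\boldsymbol\Delta+\mathbf{YZ}^T,\qquad\boldsymbol\Delta=\mathbf A_0\mathbf B_0^T+\mathbf Y\mathbf B_0^T+\mathbf A_0\mathbf Z^T,$$
defines a ring homomorphism $\varphi:\mathbb C[\mathcal D_L]\to\mathcal A$. The entries of $\boldsymbol\Delta$ lie in $\mathcal A_{\le1}$. For $\xi\in U_0^\perp$, we have $\varphi(\xi)=\xi(\boldsymbol\Delta)\in\mathcal A_{\le1}$. Hence (10) gives
$$\varphi(v_1)\,\varphi(S_j)\subset\sum_i\varphi(\psi_i)\,\mathcal A_{\le j}.$$
On the other hand, $\mathbf{YZ}^T=\varphi(\mathbf X)-\boldsymbol\Delta$ implies that $V_s\subset\sum_{j\le s}\varphi(S_j)\,\mathcal A_{\le s-j}$. Combining the two inclusions,
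$$\varphi(v_1)\,V_s\,\mathcal A_{\le t}\subset\sum_i\varphi(\psi_i)\,\mathcal A_{\le s+t}.$$
The element $\varphi(v_1)$ has a nonzero constant term. Since $\mathcal A$ is graded, multiplication by it is injective. Taking dimensions proves the lemma. ■

The detector now enters only through the number $\nu$. It remains to show that $V_s\,\mathcal A_{\le t}$ is large. Put $h=\lfloor L/4\rfloor$ and $k=h+1$, and define:

- $H$, the quotient of $P$ by the entries of $\mathbf{YZ}^T$;
- $H'$, the quotient of $H$ by the minors of order $k$ of $\mathbf Y$ and of $\mathbf Z$;
- $S'$, the quotient of $S$ by the minors of order $k$;
- $\eta_s=\dim(S'/U_0^\perp S')_s$.

If $L$ were at least $I+J$, the classical separation of variables would give $P\cong H\otimes S$. The next proof keeps the part of this isomorphism that involves partitions with few rows.

**Lemma 6.3** *For all $s,t\ge0$ and $0<x<1$, we have*
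$$\dim(V_s\,\mathcal A_{\le t})\ge\eta_s\dim H'_{\le t}\qquad\text{and}\qquad\mathrm{HS}_{\mathcal A}(x)\le\frac{\mathrm{HS}_H(x)}{(1-x^2)^{\rho}} .$$

**Proof of Lemma 6.3** Let $G=GL_I\times GL_J$ act on $P$ and $S$ in the natural way, with the convention that $y_{il}$, $z_{jl}$ and $x_{ij}$ have weights $(e_i,0)$, $(0,e_j)$ and $(e_i,e_j)$. All weights are then nonnegative. Identify $H$ with a graded $G$-stable complement in $P$ of the ideal that defines it. The mapping
$$\Pi:H\otimes S\to P,\qquad p\otimes f\mapsto p\,f(\mathbf{YZ}^T),$$
is $S$-linear and $G$-equivariant. It is surjective by induction on the degree. Reducing modulo $U_0^\perp$ gives the bound on $\mathrm{HS}_{\mathcal A}$.

Let $\Psi:H\otimes S\to H'\otimes S'$ be the projection. We claim that
$$\ker\Pi\subset\ker\Psi. \tag{11}$$
If not, an irreducible submodule of $\ker\Pi$ embeds in $H'\otimes S'$. By Property 2.1, both partitions in its highest weight have at most $2h$ rows. Let a superscript $\flat$ denote the sum of the weight spaces that involve only the first $2h$ coordinates of each factor of $G$. The highest weight vector is then a nonzero element of the kernel of
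$$\Pi^\flat:H^\flat\otimes S^\flat\to P^\flat.$$
Here $P^\flat=\mathbb C[\mathbf Y^\flat,\mathbf Z^\flat]$, where $\mathbf Y^\flat$ and $\mathbf Z^\flat$ consist of the first $2h$ rows. The ring $S^\flat$ is generated by the leading $2h\times2h$ block of $\mathbf X$, and $H^\flat$ is a graded complement of the ideal of $P^\flat$ generated by the entries of $\mathbf Y^\flat\mathbf Z^{\flat T}$.

The part of $\{\mathbf Y^\flat\mathbf Z^{\flat T}=\mathbf 0\}$ on which $\mathbf Y^\flat$ has rank $r\le 2h$ has codimension
$$(2h-r)(L-r)+2hr\ge(2h)^2,$$
because $L-r\ge2h$. So the $(2h)^2$ entries of $\mathbf Y^\flat\mathbf Z^{\flat T}$ form a regular sequence. It follows that $P^\flat$ is free over $S^\flat$ on a homogeneous basis of $H^\flat$. Thus $\Pi^\flat$ is injective, a contradiction. This proves (11).

By (11), $\Psi$ factors through an $S$-linear mapping $P\to H'\otimes S'$. Modulo $U_0^\perp$, this becomes a mapping
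$$\mathcal A\to H'\otimes(S'/U_0^\perp S')$$
that sends $p\,f(\mathbf{YZ}^T)$, for $p\in H$, to the class of $p\otimes f$. The image of $V_s\,\mathcal A_{\le t}$ therefore contains $H'_{\le t}\otimes(S'/U_0^\perp S')_s$. ■

### 6.2 Derivation of the bound

Define
$$\gamma=1+\frac{RL}{IJ},\qquad\tau=\frac{R}{\gamma I}=\Big(\frac IR+\frac LJ\Big)^{-1},\qquad\beta=\gamma L\log(1+\tau). \tag{12}$$

**Theorem 6.4** *Let $I\ge J>L$ and $R\ge2$. If a rank-L detector of any degree is exact for some $R$ linearly independent matrices, then its size satisfies*
$$\nu\ \ge\ \tfrac14\,e^{\beta/8000}\qquad\text{and}\qquad\nu\ \ge\ \Big(\frac{R-1}{L(I+J+1)}\Big)^{L}. \tag{13}$$

**Proof of Theorem 6.4**

*(i) Summation over the degrees.* Lemmas 6.2 and 6.3 give $\eta_s\dim H'_{\le t}\le\nu\dim\mathcal A_{\le s+t}$. Multiply by $(1-x)x^{s+t}$ and sum over $t\ge0$. For $0<x<1$, this yields
$$\eta_s\,x^s\,\mathrm{HS}_{H'}(x)\le\nu\,\mathrm{HS}_{\mathcal A}(x)\le\nu\,(1-x^2)^{-\rho}\,\mathrm{HS}_H(x).$$
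The ideal that defines $H'$ in $H$ is generated by $\big(\binom Ik+\binom Jk\big)\binom Lk$ elements of degree $k$. Hence $\mathrm{HS}_{H'}(x)\ge(1-\delta)\,\mathrm{HS}_H(x)$, where $\delta=2\binom Ik\binom Lkx^k$. The series $\mathrm{HS}_H$ cancels, and
$$\nu\ge(1-\delta)(1-x^2)^\rho\,x^s\,\eta_s. \tag{14}$$

*(ii) The effect of the minors.* Take $x=L/(500I)$. From $\binom ak\le(ea/k)^k$ and $k>L/4$, we get $\delta\le2(16e^2/500)^k\le\frac12$. Put
$$\sigma=\max\Big(\frac L4,\ \frac{\rho L^2}{250\,IJ}\Big).$$
We claim that $\eta_s\ge\frac12\binom{\rho+s-1}{s}$ for $s\le\sigma$. If $s<k$, the minors impose no relation in degree $s$. If $k\le s\le\sigma$, their multiples span at most $\binom Ik\binom Jk\binom{\rho+s-k-1}{s-k}$ dimensions. As a fraction of $\binom{\rho+s-1}{s}$, this is at most
$$\binom Ik\binom Jk\Big(\frac s\rho\Big)^k\le\Big(\frac{16e^2IJs}{L^2\rho}\Big)^k\le\Big(\frac{16e^2}{250}\Big)^k\le\frac12 .$$
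Since $\binom{\rho+s-1}{s}\ge(\rho/s)^s$ and $1-x^2\ge e^{-2x^2}$, (14) gives
$$\log(4\nu)\ge s\log\frac{\rho x}{s}-2\rho x^2\qquad\text{for all integers }1\le s\le\sigma. \tag{15}$$

*(iii) The choice of $s$.* Let
$$s_0=\frac{\gamma L\tau}{4000(1+\tau)}.$$
Since $R\le2\rho$, we have $\gamma L\le504\,\sigma$, so $s_0\le\sigma$. From $\gamma L\tau=RL/I$, we get $Rx=8(1+\tau)s_0$. Also, $1+\tau\le2I/L$ gives $(1+\tau)x\le1/250$. Therefore
$$\rho x\ge4(1+\tau)s_0,\qquad2\rho x^2\le s_0/10 .$$
If $s_0\ge1$, use (15) with $s=\lfloor s_0\rfloor\ge s_0/2$. We find
$$\log(4\nu)\ge\frac{s_0}2\log\big(4(1+\tau)\big)-\frac{s_0}{10}\ge\frac{s_0}2\big(1+\log(1+\tau)\big).$$
If $s_0<1$, the same final bound follows from $\nu\ge R\ge1+\tau$. Finally, $\tau\ge\log(1+\tau)$ implies that $\frac\tau{1+\tau}(1+\log(1+\tau))\ge\log(1+\tau)$. Hence $\log(4\nu)\ge\beta/8000$.

*(iv) The second bound.* Suppose that $f\in S_L$ and $f(\mathbf{YZ}^T)=\sum_j\xi_j(\mathbf{YZ}^T)\,p_j$ in $P$, with $\xi_j\in U_0^\perp$ and $p_j\in P_{2L-2}$. Project onto the $GL_L$-invariants. By Property 2.2, we may take $p_j=f_j(\mathbf{YZ}^T)$ with $f_j\in S_{L-1}$. Then $f-\sum_j\xi_jf_j$ is a form of degree $L$ that vanishes on $\mathcal D_L$, so it is zero. This shows that
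$$\dim V_L=\binom{\rho+L-1}{L}\ge\frac{\rho^L}{L!}.$$
Moreover, $\dim\mathcal A_{\le L}\le\binom{L(I+J)+L}{L}\le(L(I+J+1))^L/L!$. Lemma 6.2 with $s=L$ and $t=0$ concludes the proof. ■

No assumption was made on the ranks of the $\mathbf X_r$. Theorem 6.4 therefore also applies to MinRank over $\mathbb C$, when (4) is used to isolate one low-rank matrix or to certify that there is none.

## 7 Comparison of the bounds

### 7.1 The optimal size

Let $\nu^*$ be the least size of a rank-L detector that is exact for $R$ generic $I\times J$ matrices of rank $L$.

**Theorem 7.1** *Let $0<\varepsilon<1$, $I\ge J\ge2L$ and $2\le R\le(1-\varepsilon)(I-L)(J-L)$. Let $\beta$ be given by (12). Then*
$$\log\nu^*\ge\max\Big(\log R,\ \frac{\beta}{8000}-\log4\Big),$$
*and*
$$\log\nu^*\le\log R+\frac{624}{\varepsilon^2}\cdot\begin{cases}\beta&\text{if }R\ge I,\\ (1+\beta)\log(L+1)&\text{if }R<I.\end{cases}$$
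*In particular, for $R\ge I$, $\log\nu^*$ is of order $\log R+\beta$, with constants that depend only on $\varepsilon$.*

**Proof of Theorem 7.1** The lower bound follows from Theorem 6.4 and $\nu\ge R$. For the upper bound, we find admissible $g$ and $c$ that satisfy (8) and
$$g\le48\gamma/\varepsilon^2,\qquad c\le1+9\tau L. \tag{16}$$
Write $a=g\lfloor I/(L+g)\rfloor$, so that (8) reads $R\le ac$.

*(i) The case $R\le IJ/8$.* Take $g=\lceil8RL/(IJ)\rceil$. Then $g\le L\le I-L$ and $\gamma/2\le g\le8\gamma$. Moreover,
$$a\ge\frac{gI}{4L}\ge\frac{2R}J\ge\frac R{J-L}.$$
So $c=\lceil R/a\rceil$ is at most $J-L$, and $c\le1+4RL/(gI)\le1+8\tau L$.

*(ii) The case $R>IJ/8$.* Now $\gamma\ge L/8$ and $\tau\ge J/(9L)$. Take $c=J-L$. If $I\le6L/\varepsilon^2$, take $g=I-L$, so that $a=I-L$. Otherwise take $g=\lceil2L/\varepsilon\rceil\le\varepsilon I/2$. Then $g\le I-L$, and
$$a\ge\frac{g}{L+g}\,I-g\ge(1-\varepsilon)I.$$
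With either choice, $R\le ac$ and $g\le6L/\varepsilon^2$. This proves (16).

*(iii) The size.* Theorem 5.2 gives $\log\nu^*\le\log R+g\log\binom{L+c}L$. If $R\ge I$, then $\tau\ge2/3$ and $c\le11\tau L$. Hence
$$\log\binom{L+c}L\le L\big(1+\log(1+11\tau)\big)\le13L\log(1+\tau).$$
If $R<I$, then $\tau<1$ and $\gamma\le3/2$, so $\gamma c\le\frac32+13\beta$. In this case we use $\binom{L+c}L\le(L+1)^c$. Together with (16), these estimates give the two upper bounds. ■

For $I=J=n$, and under the hypotheses of Theorem 7.1, there are three regimes:

| Number of terms | Order of $\beta$ |
|---|---|
| $R\le n$ | $RL/n$ |
| $n\le R\le n^2/L$ | $L\log(1+R/n)$ |
| $n^2/L\le R$ | $(RL^2/n^2)\log(n/L)$ |

Table 1: The exponent $\beta$ for square slices.

In particular, for $R=n$ there is an exact detector of size polynomial in $n$ if and only if $L=O(\log n)$. When $R$ is a fixed fraction of $n^2$, the exponent is quadratic in $L$, up to the factor $\log(n/L)$, for every choice of detector.

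### 7.2 Numerical values

Table 2 evaluates the size formulas for a few formats with $K\ge R$. In each row, $\mathbf F_{1,c}$ is generically exact by Theorem 5.2.

| $I=J$ | $R$ | $L$ | Minors [20] | $c$ | $\mathbf F_{1,c}$ |
|---|---|---|---|---|---|
| 30 | 30 | 4 | 278 256 | 5 | 3 780 |
| 100 | 100 | 4 | 91 962 520 | 5 | 12 600 |
| 100 | 100 | 9 | $4.3\cdot10^{13}$ | 10 | 9 237 800 |
| 100 | 10 | 19 | 10 015 005 | 2 | 2 100 |

Table 2: Number of unknowns in the linear system (4).

## 8 Conclusion

We have studied the link of [20] between the BCD-(L,L,1) and simultaneous diagonalization when the rank-L detector may be chosen freely. Linear detectors compute the generic decomposition throughout the range (3). For $I\ge J\ge2L$ and $I\le R\le(1-\varepsilon)(I-L)(J-L)$, no exact detector improves on their size by more than a factor, depending only on $\varepsilon$, in the exponent.

Several questions remain. For $R<I$, the exponents differ by a factor $\log(L+1)$. The constant in (13) has not been optimized, so the first bound is of asymptotic interest. We have not analysed the sensitivity of Algorithm 1 to noise. Finally, the lower bound is proved over $\mathbb C$ for systems of the form (4). It says nothing about iterative methods, or about equations that hold only because the whole tensor has a short decomposition, such as those of [11].

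## References

[1] E. Arbarello, M. Cornalba, P. Griffiths, and J. Harris, *Geometry of Algebraic Curves, Vol. I*, Springer, 1985.

[2] M. Bardet, M. Bros, D. Cabarcas, P. Gaborit, R. Perlner, D. Smith-Tone, J.-P. Tillich, and J. Verbel, *Improvements of algebraic attacks for solving the Rank Decoding and MinRank problems*, in Proc. ASIACRYPT, 2020; arXiv:2002.08322.

[3] M. Bardet and A. Gilard, *Computation of the Hilbert series for the Support-Minors modeling of the MinRank problem*, arXiv:2502.12721, 2025.

[4] W. Bruns, T. Römer, and A. Wiebe, *Initial algebras of determinantal rings, Cohen–Macaulay and Ulrich ideals*, Michigan Math. J., 53 (2005), pp. 71–81.

[5] D. Cabarcas, G. Gaggero, and E. Gorla, *The complexity of the SupportMinors modeling for the MinRank problem*, arXiv:2506.06547, 2025.

[6] J. Dastidar, T. Weicht, and A. S. Wein, *Improving the threshold for finding rank-1 matrices in a subspace*, arXiv:2504.17947, 2025.

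[7] C. De Concini, D. Eisenbud, and C. Procesi, *Young diagrams and determinantal varieties*, Invent. Math., 56 (1980), pp. 129–165.

[8] L. De Lathauwer, *A link between the canonical decomposition in multilinear algebra and simultaneous matrix diagonalization*, SIAM J. Matrix Anal. Appl., 28 (2006), pp. 642–666.

[9] L. De Lathauwer, *Decompositions of a higher-order tensor in block terms – Part II: Definitions and uniqueness*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 1033–1066.

[10] H. Derksen, N. Johnston, and B. Lovitz, *X-arability of mixed quantum states*, arXiv preprint, 2024.

[11] I. Domanov and L. De Lathauwer, *On uniqueness and computation of the decomposition of a tensor into multilinear rank-$(1,L_r,L_r)$ terms*, SIAM J. Matrix Anal. Appl., 41 (2020), pp. 747–803; arXiv:1808.02423.

[12] K. Efremenko, A. Garg, R. Oliveira, and A. Wigderson, *Barriers for rank methods in arithmetic complexity*, in Proc. ITCS, 2018.

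[13] D. Eisenbud and F.-O. Schreyer, *Resultants and Chow forms via exterior syzygies*, J. Amer. Math. Soc., 16 (2003), pp. 537–579.

[14] J.-C. Faugère, M. Safey El Din, and P.-J. Spaenlehauer, *On the complexity of the generalized MinRank problem*, J. Symbolic Comput., 55 (2013), pp. 30–58.

[15] R. Goodman and N. R. Wallach, *Symmetry, Representations, and Invariants*, Springer, 2009.

[16] A. Gupta, P. Kamath, N. Kayal, and R. Saptharishi, *Approaching the chasm at depth four*, J. ACM, 61 (2014), article 33.

[17] N. Johnston, B. Lovitz, and A. Vijayaraghavan, *Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond*, in Proc. FOCS, 2023; arXiv:2212.03851.

[18] A. Kipnis and A. Shamir, *Cryptanalysis of the HFE public key cryptosystem by relinearization*, in Proc. CRYPTO, 1999, pp. 19–30.

[19] S. E. Leurgans, R. T. Ross, and R. B. Abel, *A decomposition for three-way arrays*, SIAM J. Matrix Anal. Appl., 14 (1993), pp. 1064–1083.

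[20] D. Nion and L. De Lathauwer, *A link between the decomposition of a third-order tensor in rank-(L,L,1) terms and simultaneous matrix diagonalization*, manuscript, May 2009.

[21] M. Sørensen, I. Domanov, and L. De Lathauwer, *Coupled canonical polyadic decompositions and (coupled) decompositions in multilinear rank-$(L_{r,n},L_{r,n},1)$ terms – Part II: Algorithms*, SIAM J. Matrix Anal. Appl., 36 (2015), pp. 1015–1045.

[22] J. Weyman, *Cohomology of Vector Bundles and Syzygies*, Cambridge University Press, 2003.
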